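# Lifting Reinforcement Learning's Sisyphean Curse with Lasting Fear

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents with function approximation can keep returning to catastrophic states. We determine when a learned fear model can end this permanently. The model learns only from the agent's own episodes and receives no labels except catastrophes. It may stop an episode, but should do so needlessly in at most an $\epsilon$ fraction of episodes. In environments with coverage $C$, we prove that the number of catastrophes over an infinite lifetime can be bounded if and only if the class of fear models has finite VC dimension $d$. For neural networks and other tame classes, $\tilde O(dC/\epsilon)$ catastrophes suffice, which is optimal in the worst case up to logarithms. Neither the dynamics nor the covering distribution need be known, and the agent can attain near-optimal return. A variant runs in polynomial time given an oracle for training the classifier. The slack $\epsilon$ is necessary: even at a one-dimensional cliff, a fear model whose false-alarm rate vanishes suffers infinitely many catastrophes.

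## 1 Introduction

An agent with little prior knowledge must suffer some catastrophes to learn what causes them. *Does it ever get to stop?*

Lipton et al. [1] found that deep Q-networks do not. Once an agent avoids a catastrophe, the evidence fades from its training data and the agent drifts back. They called this the Sisyphean curse. Their remedy, *intrinsic fear*, keeps the states that preceded catastrophes in a permanent buffer, trains a classifier on them, and penalizes the states it flags. Their theorems bound the return lost to this penalty, but not the number of catastrophes.

Standard learning theory does not supply a finite bound. An error rate of $d/N$ after $N$ episodes sums to infinity. Classical mistake bounds require finite Littlestone dimension [2], which fails even for a cliff at an unknown position. The agent's data are also harder to use than a random sample. Their distribution changes with the policy, an avoided state is never labeled, and surviving a state does not prove it safe.

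**In this paper**, we construct a guard, *lasting fear*, that can be placed around any agent. We prove the following.

- For every class of finite VC dimension, the guard allows a bounded number of catastrophes over all time, with a long-run false-alarm rate of at most $\epsilon$. For tame classes, which include fixed neural architectures, the bound is $\tilde O(dC/\epsilon)$ (Theorem 1).
- An agent behind the guard can come within $2\epsilon$ of the best safe return. The catastrophe bound does not depend on how slowly the agent learns (Theorem 2).
- Positive slack, finite VC dimension and bounded coverage are all necessary, and the rate $dC/\epsilon$ cannot be improved (Theorems 3 and 4).
- Given a training oracle, the guard can run in polynomial time, with $\mathrm{poly}(d,C/\epsilon)$ in place of $\tilde O(dC/\epsilon)$ (Theorem 5).

The guard trusts a state only if a catastrophe there would eliminate a noticeable share of the remaining ways to label the agent's experience. The main difficulty is to keep this rule from becoming too fearful as that experience changes, without paying for each correction with more catastrophes forever.

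## 2 Lasting fear

An agent plays an infinite sequence of finite episodes in an unknown Markov decision process with standard Borel state space $\mathcal S$. Returns lie in $[0,1]$. The agent may choose each policy using the entire past. Throughout, visits refer to non-terminal states.

Before each episode, a *guard* chooses a fear set $h\subseteq\mathcal S$. It checks each state before the agent acts. The first state in $h$ raises an *alarm*, and a fixed stopping routine, such as braking, ends the episode within $k-1$ steps. This routine may itself end in catastrophe. An alarm at the initial state cancels the episode without risk.

As in [1], the *danger zone* $\mathcal D$ consists of the states from which a catastrophe can occur within $k$ steps. When a catastrophe occurs, the last state that passed the check therefore lies in $\mathcal D\setminus h$. The guard adds that state to a permanent *danger buffer* $Z$.

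The fear class $\mathcal F$ is a family of subsets of $\mathcal S$, called hypotheses, with VC dimension at most $d$, where $d\ge1$. Write $V=\{f\in\mathcal F:Z\subseteq f\}$. A hypothesis is *sound* if it contains $\mathcal D$, so sound hypotheses always belong to $V$. An alarm outside a sound $f$ is *false* for $f$. We do not assume that $\mathcal D\in\mathcal F$.

**Definition 2.1.** The agent and environment have *coverage* $C$ if some probability measure $\mu$ satisfies
$$\Pr\nolimits_\pi[\text{an unguarded episode visits }A]\le C\mu(A)$$
for every measurable $A$ and every policy $\pi$ the agent may play.

This is a per-episode form of coverability [3]. The guard knows $C$, which we take to be an integer, but not $\mu$.

For finite sets $R_1,R_0\subseteq\mathcal S$, the *envelope* they define is the union of all $f\in\mathcal F$ that contain $R_1$ and miss $R_0$. A tuple of states partitions $V$ into *cells*, each consisting of the hypotheses that label the tuple in the same way. The union $U_Q$ of a cell $Q$ is an envelope defined by $Z$ and the tuple.

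**Definition 2.2.** The class $\mathcal F$ is *tame* if, for each $q$, the envelopes defined by at most $q$ states form a family of finite VC dimension.

Classes definable in an o-minimal structure are tame, because their envelopes are also definable [4]. This includes every fixed network of ReLU, sigmoid or softmax units [5]. We assume the usual measurability conditions, including joint measurability of envelopes in their defining states. These hold for countable classes and for the definable classes just mentioned.

**Sentinels.** The guard is built from *sentinels*. A sentinel has a finitely supported distribution $\nu$ and a tolerance $\tau\le1/2$. Put
$$\alpha=\tau/48,\qquad p=\alpha\tau/10.$$
Call a tuple a *$p$-net* if any two hypotheses that agree on it differ on $\nu$-mass at most $p$. The net theorem [6], applied to symmetric differences, says that $O((d\log(1/p)+\log(1/\delta))/p)$ independent draws form a $p$-net with probability at least $1-\delta$. Choose $n=O((d/p)\log(1/p))$, with $n\ge d/p$, so that $n$ draws do so with probability at least $1/2$. Put
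$$D=d\ln(2en/d),\qquad \beta=\lceil4D/\tau\rceil.$$

The sentinel keeps a charge $c(x)\in\{0,\dots,\beta\}$, initially zero, at each point of the support of $\nu$. A hypothesis earns a bonus for calling charged states safe:
$$b(f)=\sum_{x\notin f}c(x)\nu(x).$$

Draw $P\sim\nu^n$ conditioned on being a $p$-net, and independently draw $Y\sim\nu^n$. For each $P$ and each of its labelings by $\mathcal F$, fix one hypothesis with that labeling in advance. For a cell $Q$ on $(P,Y)$, let $g_Q$ be the fixed hypothesis that agrees with $Q$ on $P$. Set $w_Q=e^{b(g_Q)}$ and $W=\sum_Qw_Q$. The sentinel's *trust* in a state $x\in\mathcal S$ is
$$a(x)=\mathbb E_{P,Y}\Big[\sum_{Q:\,x\notin U_Q}w_Q/W\Big].$$
This is the expected share of weight that a catastrophe at $x$ would delete. If $V$ is empty, set $a=0$.

At its creation, and whenever $Z$ grows, the sentinel runs the following loop.

> While $B=\{x\in\operatorname{supp}\nu:a(x)<3\alpha,\ c(x)<\beta\}$ has $\nu(B)>\tau/4$, increase $c$ by one on $B$ and recompute $a$.

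**The guard.** Episodes are grouped into blocks, and blocks into epochs. We use one of two schedules.

- *Tame schedule.* There is one epoch, with block lengths $L_1,L_1+1,L_1+2,\dots$
- *General schedule.* Epoch $r$ has $L_{r+1}:=2^{\lceil\sqrt{L_r}\rceil}$ blocks, each of length $L_r$.

Let $C'=C+1$, $J=\lceil11C'/\epsilon\rceil$ and $\ell=\lfloor\log_2J\rfloor+1$.

**Algorithm 1: Lasting fear**

1. At the start of each epoch, discard all stored sets and sentinels, and set $j=0$. Keep $Z$.
2. Let $\nu_1,\dots,\nu_j$ be the empirical distributions of the stored multisets $S_1,\dots,S_j$. The binary expansion of $j$ partitions $\{1,\dots,j\}$ into at most $\ell$ dyadic intervals $I$, longest first.
3. For each such $I$, maintain a sentinel with $\nu_I=|I|^{-1}\sum_{i\in I}\nu_i$ and $\tau_I=1/(8\ell|I|)$. Keep it for as long as $I$ remains in the partition.
4. Use the fear set $h=\bigcap_I\{a_I<\alpha_I\}$, which is all of $\mathcal S$ when $j=0$. After each catastrophe, update $Z$ and the sentinels.
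5. At the end of a block of length $L$ with no catastrophe, check whether some $f\in V$ leaves at least $\epsilon L/2$ of the block's alarm states outside $f$. If so, and if $j<J$, store those states as $S_{j+1}$ and increase $j$.

## 3 Analysis

We use three standard facts.

- A class of VC dimension at most $d$ has at most $(N+1)^d$ labelings of $N$ points, and at most $(eN/d)^d$ if $N\ge d$ [7].
- A subset $G$ of a Boolean cube with VC dimension at most $d$ spans at most $d|G|$ edges [8].
- Suppose a family has at most $G$ labelings of any $N$ points. Then the empirical frequencies of its sets on $N$ independent draws are all within $\gamma$ of their means, except with probability $8Ge^{-N\gamma^2/32}$ [7, Theorem 12.5].

**Lemma 1.** *For any sequence of additions to $Z$, a sentinel has the following properties.*

*(a) After each loop, $\nu(\{a<3\alpha\}\setminus f)\le\tau$ for every $f\in V$.*

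*(b) At most $O((d/\tau)\log(1/\tau))$ added states have trust at least $\alpha/2$ just before they are added.*

*(c) If $V\ne\emptyset$, then $a(x)=\Pr[x\notin U_Q]$ for a random cell $Q$ on a random tuple of length $u\le2n$. Given $u$, the law of the tuple is at most $2\nu^u$.*

*Proof.* Part (c) follows from the definition. For the other parts we may assume $V\neq\emptyset$, since emptying $V$ accounts for only one addition in (b). We first show that
$$\mathbb E\sum_Q\frac{w_Q}{W}\,\nu(U_Q\setminus g_Q)\le3p.\tag{1}$$

Fix $f_Q\in Q$. A point $x\in U_Q\setminus g_Q$ either lies in $f_Q\setminus g_Q$, which has mass at most $p$, or splits $Q$ into two cells. Let $W'$ be the total weight after appending $x\sim\nu$ to $Y$. The split cells have weight $W'-W$, and $W'\le2W$.

Let $W'_{-i}$ be the total weight after deleting coordinate $i$ of $(Y,x)$. For each labeling of $P$, the compatible labelings of $(Y,x)$ have equal weights and form a subset of the cube with VC dimension at most $d$. Deleting coordinate $i$ loses one labeling for each edge in direction $i$. Hence $\sum_i(W'-W'_{-i})\le dW'$. By exchangeability,
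$$\mathbb E\frac{W'-W}{W}\le2\,\mathbb E\frac{W'-W}{W'}\le\frac{2d}{n+1}\le2p.$$
This proves (1).

Now consider $\Phi=\mathbb E\ln W$. It is nonnegative and initially at most $D$. Adding $z$ to $Z$ deletes exactly the cells with $z\notin U_Q$ and leaves the other weights unchanged. Thus $\Phi$ falls by at least $a(z)$.

One iteration of the loop multiplies $w_Q$ by $e^{\nu(B\setminus g_Q)}\le1+2\nu(B\setminus g_Q)$. By (1), it raises $\Phi$ by at most
$$2\Big(\int_Ba\,d\nu+3p\Big)\le12\alpha\,\nu(B).$$
Since charges never exceed $\beta$, the masses $\nu(B)$ sum to at most $\beta$ over the sentinel's life. So every loop terminates, and at all times
$$0\le\Phi\le D+12\alpha\beta-\sum_{z\text{ added}}a(z).\tag{2}$$
This gives (b).

For (a), take $f\in V$. Its cell satisfies
$$\ln W\ge b(g_Q)\ge b(f)-\beta p\ge\beta\,\nu(\{c=\beta\}\setminus f)-\beta p.$$
By (2), $\nu(\{c=\beta\}\setminus f)\le p+\tau/2$. When the loop ends, the points with $a<3\alpha$ and $c<\beta$ have mass at most $\tau/4$. The total is at most $\tau$. ∎

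The lemma controls false alarms only on the stored states. The next theorem extends that control to everything the agent will ever do.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. There are $L_1$ and $T_0$, depending only on $\mathcal F,C,\epsilon,\delta$, and*
$$M=O\Big(\frac{dC}{\epsilon}\log^3\frac C\epsilon\Big),$$
*such that the following holds with probability at least $1-\delta$, for every agent and environment with coverage $C$.*

*(i) For every $T$ and every sound $f$, at most $\epsilon T+T_0$ of the first $T$ episodes have an alarm outside $f$.*

*(ii) For a tame class with the tame schedule, at most $M$ catastrophes ever occur.*

*(iii) For any class with the general schedule, $O(M\log^*T)$ catastrophes occur in the first $T$ episodes, for every $T\ge2$. At most $\exp\big(O(d(C/\epsilon)^2\log^4(C/\epsilon))\big)$ ever occur. Here $T_0$ is polynomial in $d$, $C/\epsilon$ and $\log(1/\delta)$.*

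*Proof.* Let $n$ be the largest sample size and $\alpha$ the smallest threshold among the sentinels. We use only two properties of the alarm rule. A passed state has $a_I\ge\alpha_I/2$ for some $I$, and an alarm state has $a_I<3\alpha_I/2$ for every $I$.

**Step 1: catastrophes within an epoch.** Each catastrophe is counted by Lemma 1(b) for some sentinel. For each $i<\ell$, an epoch creates at most $J/2^i$ sentinels with $|I|=2^i$. Each accounts for $O(d\ell^22^i)$ catastrophes. So every epoch has at most $M=O(dJ\ell^3)$ catastrophes.

**Step 2: independent pools.** Give each episode a *record*. This is the state added to $Z$ if there is a catastrophe, otherwise the alarm state if there is one, and otherwise a new symbol $\bot$. Guarded and unguarded episodes agree until the alarm. The conditional law of the record given the past is therefore at most $C'\mu'$, where $\mu'=(C\mu+\delta_\bot)/C'$.

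Assign each block of length $L$ an independent *pool* of $N=2C'L$ draws from $\mu'$. Generate the block's records by rejection sampling. Scan the pool, accepting each point with probability equal to the current record's density there divided by $C'$. After each acceptance, generate the rest of the episode from its conditional law. Use extra draws if the pool runs out.

This reproduces the law of the interaction. Each scanned point is accepted with conditional probability $1/C'$, so by a Chernoff bound the pool runs out with probability at most $e^{-L/4}$. For large $L_1$, these probabilities sum to at most $\delta/3$ under either schedule.

Assume that no pool runs out. If $\hat\mu_i$ is the empirical measure of the pool that supplied $S_i$, then
$$\nu_i\le(4C'/\epsilon)\,\hat\mu_i.\tag{3}$$

**Step 3: storing $J$ sets forces an unrepresentative pool.** Suppose an epoch stores $J$ sets. Let $f_j$ be the hypothesis that caused $S_j$ to be stored, and consider the sentinels in use during that block.

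For each sentinel, draw $m=\lceil2\alpha^{-2}\ln(16\ell J)\rceil$ independent envelopes as in Lemma 1(c). Let $\hat a_I(x)$ be the fraction that miss $x$. Call $x$ *bad* if $|\hat a_I(x)-a_I(x)|\ge\alpha_I/2$ for some $I$. By Hoeffding's inequality, each $x$ is bad with probability at most $1/(8J)$. We can therefore fix the envelopes so that $\sum_{i\le j}\nu_i(\text{bad})\le1/8$. Define
$$A_j=\Big(\bigcap_I\{\hat a_I<2\alpha_I\}\Big)\setminus f_j.$$

Every point of $S_j$ that is not bad belongs to $A_j$. Every point of $A_j$ that is not bad belongs to $\{a_I<3\alpha_I\}\setminus f_j$ for all $I$. Lemma 1(a) gives
$$\nu_j(A_j)-\sum_{i<j}\nu_i(A_j)\ge1-\frac18-\sum_I|I|\tau_I\ge\frac34.$$

The sets $E_i=A_i\setminus\bigcup_{j>i}A_j$ are disjoint, and summing over $j$ gives $\sum_i\nu_i(E_i)\ge3J/4$. It follows that some $i$ satisfies
$$\hat\mu_i(E_i)>\mu'(E_i)+1/J.\tag{4}$$
Otherwise, (3) would give $3J/4\le8C'/\epsilon$, contradicting the choice of $J$.

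**Step 4: no pool is unrepresentative.** In epoch $r$, each $E_i$ is a fixed Boolean function of $J$ hypotheses and at most $K=J\ell m$ envelopes. Each envelope is defined by at most $q=rM+2n$ pool points from the first $r$ epochs.

In the tame case $r=1$, so all sets of this form belong to one family of finite VC dimension. The probability of (4) in a block of length $L$ is at most a fixed polynomial in $L$ times $e^{-L/(32J^2)}$. These probabilities sum to at most $\delta/3$ for large $L_1$.

In the general case, let $\Lambda_r$ be the total size of the pools in the first $r$ epochs. Describe the envelopes by the positions and labels of their defining points. There are at most $(2\Lambda_r+1)^{Kq}$ descriptions.

Fix a description and a block. When computing the block's empirical measure, replace any named points by fresh independent draws. This changes each frequency by at most $Kq/N\le1/(2J)$, for large $L_1$. The resulting sample is independent of the envelopes. Varying the $J$ hypotheses yields at most $(N+1)^{dJ}$ labelings. Hence (4) occurs in epoch $r$ with probability at most
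$$8JL_{r+1}(2\Lambda_r+1)^{Kq}(N+1)^{dJ}e^{-N/(128J^2)}.$$

For large $L_1$ we have $\ln\Lambda_r=O(\sqrt{L_r})$ and $r\le L_r^{1/4}$. The logarithm of the prefactor is thus at most $\mathrm{poly}(d,J)L_r^{3/4}$, whereas $N\ge L_r$. Taking $L_1$ to be a sufficiently large polynomial in $d,J,\log(1/\delta)$ makes the sum over epochs at most $\delta/3$.

From now on, we may assume that $j$ never reaches $J$.

**Step 5: false alarms.** Call a block *quiet* if it has no catastrophe and stores no set. In a quiet block of length $L$, every $f\in V$ has fewer than $\epsilon L/2$ alarms outside it. Each epoch has at most $M+J$ other blocks.

Under the tame schedule, every block begun by episode $T$ has length at most $L_1+T/L_1$. Under the general schedule, $L_{s+1}$ is at most the length of epoch $s$ divided by $L_1$. So if episode $T$ lies in epoch $r$, then $\sum_{s\le r}L_s\le L_1+T/L_1$.

Allowing for one unfinished block, the number of false alarms is in both cases at most
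$$\epsilon T/2+(M+J+1)(L_1+T/L_1).$$
Taking $L_1\ge2(M+J+1)/\epsilon$ proves (i), with $T_0=(M+J+1)L_1$.

Step 1 proves (ii). It also proves the first claim of (iii), because $L_{r+2}\ge2^{L_r}$ once $L_1\ge256$.

**Step 6: the lifetime bound for general classes.** Let $\Psi(Z)$ be the expected number of cells on a tuple drawn from $(\mu')^{2n}$. It lies in $[0,(2en/d)^d]$ and never increases, even across epochs. We show that every catastrophe after the second epoch reduces it by a fixed amount.

Consider a catastrophe that adds $z$. Let $\Gamma$ be the set of $2n$-tuples on which adding $z$ deletes a cell. Deleting a cell on a tuple also deletes one on every extension of that tuple. Lemma 1(c) therefore gives $\nu_I^{2n}(\Gamma)\ge\alpha/4$ for some $I$. Expanding the average $\nu_I$ and using (3), we find blocks of the current epoch with
$$X:=(\hat\mu_{i_1}\times\dots\times\hat\mu_{i_{2n}})(\Gamma)\ge\kappa,\qquad\kappa:=\frac\alpha4\Big(\frac{\epsilon}{4C'}\Big)^{2n}.$$

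Fix these blocks and the pool positions of $Z$ and $z$. Replace the named points in the empirical measures as in Step 4, which changes $X$ by at most $2nq/N$. Conditional on $Z$ and $z$, the new statistic has mean within $4n^2/N$ of $(\mu')^{2n}(\Gamma)$, the error coming from repeated indices. It depends on at most $2nN$ independent points, each of which can change it by at most $2n/N$.

Suppose $(2nq+4n^2)/N\le\kappa/4$. McDiarmid's inequality and a union bound show that some such choice in epoch $r$ has both $X\ge\kappa$ and $(\mu')^{2n}(\Gamma)<\kappa/2$ with probability at most
$$L_{r+1}^{2n}(2\Lambda_r+1)^q\exp\big(-\kappa^2N/(64n^3)\big).$$

For $r\ge3$ we have $N\ge L_r\ge2^{L_1}$, while $\ln(1/\kappa)$ is polynomial in $d$ and $J$. A sufficiently large polynomial $L_1$ therefore ensures the supposition and makes these probabilities sum to at most $\delta/3$.

Outside this event, each catastrophe after epoch 2 reduces $\Psi$ by at least $\kappa/2$. The lifetime total is at most $2M+2(2en/d)^d/\kappa$. Since $n=O(dJ^2\ell^3)$, this completes (iii). ∎

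Few false alarms do not by themselves imply high return, because the agent might simply avoid states that are wrongly feared. We prevent this by rewarding alarms that might be false.

Let $\Pi$ be a policy class with coverage $C$, and suppose that a sound hypothesis exists. Define the best safe return as
$$\eta^*=\sup_{\pi\in\Pi,\ f\text{ sound}}\mathbb E_\pi\big[\text{return}\cdot\mathbf 1\{\text{the episode avoids }f\}\big].$$
Suppose, in the spirit of [1], that $\mathcal D\in\mathcal F$ and that an optimal policy in $\Pi$ visits $\mathcal D$ with probability at most $\epsilon_0$. Then $\eta^*$ is within $\epsilon_0$ of the unconstrained optimum.

For fixed $h$ and $V$, define the *optimistic problem* of choosing $(\pi,f)\in\Pi\times V$. Its payoff is the return if no alarm occurs, $1$ for an alarm outside $f$, and $0$ for an alarm in $f$.

Assume a learner that, playing policies from $\Pi$, finds an $\epsilon$-optimal pair with probability $1-\delta'$ within $N_0\ln(2/\delta')$ episodes. Any finite $N_0$ will do. For finite $\Pi$, sampling each policy and maximizing the empirical payoff suffices, by uniform convergence over $\mathcal F$.

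**Theorem 2.** *Let the agent restart this learner whenever the guard changes, using $\delta'=2^{-i}\delta$ on call $i$, and then play the pair it finds. With probability at least $1-2\delta$, the catastrophe bounds of Theorem 1 hold and*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{return}_t\ge\eta^*-2\epsilon.$$

*Proof.* A sound $f$ is always available. On a trajectory that avoids $f$, the optimistic payoff is at least the unguarded return. So the optimistic problem has value at least $\eta^*$. With probability $1-\delta$, every completed call returns a pair worth at least $\eta^*-\epsilon$.

The guard changes $O((M+J)\log^*T)$ times by episode $T$, so learning takes $o(T)$ episodes. By the strong law for bounded martingale differences, the average optimistic payoff has lower limit at least $\eta^*-\epsilon$.

The payoff exceeds the actual return only at an alarm outside the chosen $f$. Outside learning, a quiet block uses at most one such $f$, and it belongs to $V$. Step 5 therefore bounds the number of these alarms by $\epsilon T+T_0$. ∎

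## 4 Environments

We give one application and three environments that show the limits of any guard. The lower bounds use $k=1$ and allow randomization and unlimited memory.

**Adventure Seeker.** Suppose episodes last at most $H$ steps, and the initial and transition laws have densities at most $1/\sigma$ with respect to a common probability measure. Then every agent has coverage $\lceil H/\sigma\rceil$. This applies to the hill of [1] with a time limit and bounded uniform noise. Complements of intervals form a tame class with $d=2$ that contains its danger zone, so Theorem 1(ii) applies to any deep Q-network playing the game. Bounded noise matters here: with Gaussian noise, every state is a danger state.

**The Cliff.** Each episode consists of one uniform state in $[0,1]$. Passing it causes a catastrophe exactly when it exceeds an unknown $\theta$. The fear class consists of the intervals $(\theta,1]$, so $d=C=1$.

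**Theorem 3.** *For every guard and almost every $\theta$, with probability one, either infinitely many catastrophes occur or the false-alarm frequency does not tend to zero.*

*Proof.* Fix the guard's random seed and a state sequence whose empirical distribution function converges uniformly to that of the uniform law. The guard's decisions are then determined by the set of catastrophe times, and there are only countably many finite such sets.

If catastrophes are finite in number and false alarms have vanishing frequency, then the frequency of passed states converges to $\theta$. Each finite set of catastrophe times therefore succeeds for at most one $\theta$. For almost every seed and sequence, only countably many $\theta$ succeed. Fubini's theorem finishes the proof. ∎

The curse thus has a cause beyond forgetting. A fear model that converges to the exact danger zone suffers it even with perfect memory.

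**The Minefield.** Take $d$ states shattered by $\mathcal F$, and make each one fatal independently with probability $1/2$. Each episode presents one of them uniformly at random.

**The Doors.** An episode begins in one of $d$ rooms, chosen uniformly. The agent picks one of $\lfloor C/2\rfloor$ doors. Each door leads uniformly to one of its own $w=4\lfloor1/(16\epsilon)\rfloor$ states.

Among the $G=\lfloor C/2\rfloor w$ states behind a room's doors, one uniformly chosen state is safe and pays $1$ when passed. The others are fatal and pay $0$. The possible fatal sets form a finite, hence tame, class of VC dimension $d$. Coverage $C$ is witnessed by putting half the mass uniformly on rooms and half uniformly on the other states.

**Theorem 4.** *Let $\epsilon\le1/16$. Suppose that, for every agent and environment with coverage $C$, a guard achieves with probability at least $7/8$ both at most $M$ catastrophes and upper limiting false-alarm frequency at most $\epsilon$.*

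*(a) If $\mathcal F$ shatters $d$ points, then $M\ge d/8$. In particular, $\mathcal F$ has finite VC dimension.*

*(b) For $C\ge2$ and the class of the Doors, $M=\Omega(dC/\epsilon)$. This also holds if the false-alarm guarantee is replaced by the return guarantee of Theorem 2.*

*Proof.* (a) In the Minefield, whether a state is ever passed is independent of whether it is fatal. So the expected numbers of distinct fatal and distinct safe states passed are equal. The first is at most $M+d/8$. A safe state that is never passed contributes $1/d$ to the false-alarm frequency, so the second is at least $d/2-\epsilon d-d/8$. The claim follows.

(b) Either guarantee forces at least $d/2$ of the paying states to be passed. For return, this follows from $\eta^*=1/w\ge4\epsilon$. For false alarms, use an agent that cycles through all assignments of doors to rooms, in stretches so long that the earlier history becomes negligible. If more than half the paying states are never passed, the upper limiting false-alarm frequency along the correct stretches exceeds $1/(2w)>\epsilon$.

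Call a room *lucky* if its paying state is among the first $G/4$ distinct states passed behind its doors. Until that state is passed, the interaction is the same as if all $G$ states were fatal. So each room is lucky with probability at most $1/4$. Finding the paying state in any other room costs at least $G/4$ catastrophes. Counting lucky rooms in expectation gives
$$\frac78\Big(\frac d2-\frac{4M}G\Big)\le\frac d4.$$
Hence $M\ge3dG/56$. ∎

## 5 Related work

The problem, the danger zone and the permanent buffer come from Lipton et al. [1]. Stopping routines and shields appear in [9, 10]. Castellano et al. [11] obtain finite exposure in tabular problems, and Shperberg et al. [12] learn a shield that prevents repetition of recorded mistakes. Plaut et al. [13] handle general classes by querying a mentor.

Observing an outcome only after accepting an input is *apple tasting* [14]. Our bonus follows its idea of favoring hypotheses that would have accepted; see also [15].

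The closest results concern prediction with abstention under adversarial injections. Goel et al. [16], building on Hanneke's shattering method, measure a version space by the probability that it shatters random points. Our sentinel's potential builds on that idea. Blanchard et al. [17] obtain $O(d\log(1/\epsilon))$ mistakes at abstention rate $\epsilon$ when the clean distribution is known. For an unknown distribution and adaptive inputs, their mistake bounds grow with $T$ and require finite reduction dimension [18], a condition related to tameness. Their model permits arbitrary injected inputs, which ours does not. It also assumes exact realizability, reveals labels after either prediction, and counts abstentions only on a fixed i.i.d. source.

Coverage makes our records a smoothed sequence, and Step 2 adapts the coupling of Haghtalab et al. [19]. When the base measure is unknown, the minimax number of classification errors is $\tilde\Theta(\sqrt{dCT})$ for $C\ge2$ and large $T$, even with realizable labels and full feedback [20, 21].

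We also borrow dyadic merging from Bentley and Saxe [22] and vote sampling from Schapire et al. [23]. Step 4 is a sample compression argument. The appendix uses perturbation by randomly labeled samples, as in [24], and the isolation argument of [25].

**Key differences.** To our knowledge, no earlier result bounds lifetime catastrophes for every VC class using only an adaptive agent's own experience. Ours needs no known distribution, safe labels, mentor or exact realizability. It controls false alarms on the episodes the agent actually plays.

## 6 Conclusions

Under coverage, and given a way to stop, the Sisyphean curse can be lifted exactly when the fear class has finite VC dimension. The price is a small permanent excess of caution. For tame classes, the optimal worst-case number of catastrophes is $\tilde\Theta(dC/\epsilon)$.

Two limitations remain. For classes that are not tame, our time-independent bound is exponential, although the optimal rate holds up to logarithms and a factor of $\log^*T$. We do not know whether that factor can be removed. The efficient guard below also needs an exact training oracle and has a larger polynomial catastrophe bound.

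## Appendix: An efficient extension of Theorem 1

A *training oracle* takes states $x_i$ and real weights $\lambda_i$, and returns an $f\in\mathcal F$ maximizing $\sum_i\lambda_i\mathbf 1\{x_i\in f\}$. We count oracle calls and real arithmetic operations at unit cost.

**Theorem 5.** *Given a training oracle, there is a randomized guard whose running time is polynomial in $d$, $C/\epsilon$, $\log(1/\delta)$ and the number of steps so far. With probability at least $1-2\delta$, it satisfies Theorem 1 with $M=\mathrm{poly}(d,C/\epsilon)$ and with lifetime bound $\exp(\mathrm{poly}(d,C/\epsilon))$ in part (iii).*

*Proof.* We replace the sentinel, keeping $\alpha$, $p$ and the formula for $b$. Set
$$D=2\sqrt{dn\ln(2n+1)},\qquad\beta=\lceil4D/\tau\rceil,\qquad\omega=1/\lceil2n/p\rceil.$$
Choose $n$ so that $D\le pn$ and so that $n$ draws form a $\min(p,1/(2\beta))$-net with probability at least $1-p$. Since $\beta$ grows only as $\sqrt{n\log n}$, some $n=\mathrm{poly}(d/\tau)$ works.

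Draw $u$ uniformly from $\{n,\dots,2n-1\}$, a tuple $y\sim\nu^u$, and independent $\sigma_i$ uniform on $[-1,1]$. Let $\hat f\in V$ maximize the score
$$b(f)+\sum_{i\le u}\sigma_i\mathbf 1\{y_i\in f\}.$$
Let $U$ be the union of its cell on $y$, and define $a(x)=\Pr[x\notin U]$. Lemma 1(c) holds.

Let $\Phi$ be the expected maximum score. The sub-Gaussian maximal inequality and the bound on labelings give
$$\max_Vb\le\Phi\le\max_Vb+D.\tag{5}$$
The same bounds hold for any fixed length $u\le2n$.

*The winning cell has a small envelope.* Append $x\sim\nu$ with a fresh coefficient $\sigma$. Averaged over $\sigma$, the maximum cannot decrease. If $y$ is a net and $x\in U\setminus\hat f$, some hypothesis containing $x$ has score within $1/2$ of the maximum. In that case the expected increase is at least $\mathbb E(\sigma-1/2)_+=1/16$. Telescoping over $u$ and using (5), the overall expected increase is at most $D/n\le p$. Thus
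$$\mathbb E\,\nu(U\setminus\hat f)\le17p.\tag{6}$$

*The winning cell is isolated.* Suppose another cell scores within $\omega$ of the maximum. Then, for some $i$, the best scores with $y_i\in f$ and with $y_i\notin f$ differ by at most $\omega$. Their difference is $\sigma_i$ plus a quantity independent of $\sigma_i$. So this happens with probability at most $2n\omega\le p$. Consequently, adding a state with $a(z)\ge\alpha/2$ either empties $V$ or reduces $\Phi$ by at least $\omega(a(z)-p)\ge\omega\alpha/4$.

*Charging.* In the loop, allow any $B$ with
$$\{a<3\alpha,\ c<\beta\}\subseteq B\subseteq\{a<4\alpha,\ c<\beta\},$$
and raise charges by $\omega$ instead of one. Every score then rises by at most $\omega$. If $y$ is a net and the winning cell is isolated, that cell still wins, and the maximum rises by at most $\omega(\nu(B\setminus\hat f)+p)$. By (6) and $\nu(B)>\tau/4$, the increase in $\Phi$ is at most
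$$\omega\big(4\alpha\nu(B)+20p\big)\le12\alpha\omega\,\nu(B).$$

The quantities $\omega\nu(B)$ sum to at most $\beta$. So there are polynomially many iterations, and $\Phi\le D+12\alpha\beta$ throughout. Lemma 1(a) follows from (5) as before. Lemma 1(b) holds with the polynomial bound $1+4(D+12\alpha\beta)/(\omega\alpha)$.

*Implementation.* One sample of $\mathbf 1\{x\notin U\}$ takes two oracle calls. The first finds $\hat f$, with large weights enforcing $Z\subseteq f$. The second tests whether a member of its cell contains $x$. The test in line 5 of Algorithm 1 takes one call.

For the $i$-th trust evaluation, use $O(\alpha^{-2}\log(2i/\delta))$ fresh samples. With probability $1-\delta$, every estimate ever made is accurate to within $\alpha/2$. Form $B$ by thresholding the estimates at $7\alpha/2$, and raise an alarm when every sentinel's estimate is below its $\alpha_I$. This gives the required sets $B$ and the two properties of the alarm rule used in the proof of Theorem 1. That proof now applies with the new values of $n$ and $M$. ∎
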